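\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{Graphs That the Relative Fractional Packing Number Cannot Distinguish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{relative fractional packing number} of two graphs $G$ and $H$ is the supremum, over all graphs $W$, of
\[
\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)}.
\]
We ask when this ratio does not depend on $W$, and call $G$ and $H$ \textit{equivalent} if it is always one. Every graph is equivalent to a unique smallest vertex-weighted graph, its \textit{core}, and the ratio is constant exactly when the two cores agree up to scaling. Connected cores, taken up to scaling, give linearly independent functions of $W$.

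We then study the effect of a common factor. For every graph $K$ we determine all $G$ for which $\alpha(G\boxtimes K\boxtimes W)/\alpha(K\boxtimes W)$ is constant; when $K$ is a single vertex, this is Rosenfeld's theorem on universal graphs. A vertex-transitive factor can be cancelled from every equivalence if and only if its independence number equals its fractional packing number. Almost every graph cannot be cancelled. For each $n\ge2$, there are two graphs whose $j$-th strong powers are equivalent exactly when $j\ge n$.
\end{abstract}

\section{Introduction}
If two noisy channels have confusability graphs $G$ and $W$, then $\alpha(G\boxtimes W)$ messages can be sent without error by using each channel once. The function $W\mapsto\alpha(G\boxtimes W)$ therefore records the value of $G$ alongside every other channel. Rosenfeld \cite{ros} showed that this function equals $\alpha(G)\alpha(W)$ if and only if $\alpha(G)$ equals the fractional packing number $\alpha^*(G)$. Such graphs are called \textit{universal}.

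Alipour and Gohari compared two of these functions through the relative fractional packing number
\[
\alpha^*(G|H)=\sup_W\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)}.
\]
It is the value of a linear program, and it bounds the ratios of the Shannon capacities and of the Lov\'asz numbers of $G$ and $H$ \cite{agt}. Taziki \cite{taz} studied the condition $\alpha^*(G|H)\le1$. He conjectured that it holds exactly when $G\in Expand(H)$, that is, when $G$ arises from $H$ by deleting vertices, adding edges and replacing vertices by cliques. He proved this when $G$ is a cycle or a perfect graph.

This paper considers the two-sided question. We always have $\alpha^*(G|H)\,\alpha^*(H|G)\ge1$. \textit{When does equality hold, and can a common factor create equality?} In other words, how much of a graph is determined by the independence numbers of its strong products? To our knowledge, this has been answered only when one of the two graphs is universal.

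\subsection{Our Contribution}
Call $G$ and $H$ equivalent if $\alpha^*(G|H)=\alpha^*(H|G)=1$. In Section \ref{sec:core} we attach to each graph a canonical weighted induced subgraph, its core. We prove that $\alpha^*(G|H)\,\alpha^*(H|G)=1$ exactly when the cores are isomorphic up to scaling (Theorem \ref{th:core}). We also find all linear identities among the functions $W\mapsto\alpha(G\boxtimes W)$ (Theorem \ref{th:lin}). These results are counterparts of Lov\'asz's theorem that homomorphism counts determine a graph \cite{lov67}. Our route to the core follows the one that Carbonnel, Romero and \v{Z}ivn\'y \cite{crz} took for valued constraint satisfaction problems. Their equivalence is governed by random maps. Ours is governed by random relations, so their theorem does not apply directly.

Section \ref{sec:abs} extends Rosenfeld's theorem to an arbitrary common factor $K$. The graphs $G$ for which $G\boxtimes K$ is equivalent to a multiple of $K$ are described by one explicit weighted graph, built from the automorphisms of the core of $K$ (Theorem \ref{th:abs}). This also classifies the graphs whose square is equivalent to a multiple of themselves. The closest earlier result is the identity $\alpha(J^{\boxtimes j})=n^{j-1}\alpha(J)$, where $J$ is the OR product of an $n$-vertex vertex-transitive graph with its complement. It is proved in \cite[Section 22.2]{chen}, where it is credited to a public research note, and it is a special case of Lemma \ref{lem:E}.

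Section \ref{sec:cancel} concerns cancellation. Up to isomorphism, a factor of a strong product can always be cancelled \cite{lov71}. For inequalities, it is known that $\alpha^*(G\boxtimes K|H\boxtimes K)\le\alpha^*(G|H)$ \cite{agt}, and Fritz \cite{fritz} studies common factors as catalysts in the homomorphism order. We show that a common factor can make inequivalent graphs exactly equivalent. For vertex-transitive $K$ we find the largest gap that $K$ can erase (Theorem \ref{th:vt}), and we show that taking powers can erase a gap too (Theorem \ref{th:roots}). These examples rely on symmetry. A different construction shows that almost every graph fails to cancel (Theorem \ref{th:random}). We do not obtain a description of all graphs that can be cancelled.

\section{Preliminaries}
Graphs are finite and simple. We write $u\sim v$ if $u$ and $v$ are adjacent, and $u\simeq v$ if they are adjacent or equal. The relation $u\not\sim v$ includes the case $u=v$. Two vertex sets are \textit{disconnected} if they are disjoint and no edge joins them. The empty set counts as a clique. We denote the complement by $G^c$, the clique number by $\omega(G)$ and the disjoint union by $G+H$.

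In the strong product, $(u,v)\simeq(u',v')$ if and only if $u\simeq u'$ and $v\simeq v'$. Thus the cliques of $G\boxtimes H$ are the subsets of products of cliques. We abbreviate $G^{\boxtimes j}$ to $G^j$.

A \textit{weighted graph} $G$ carries a vector $w_G$ of nonnegative real vertex weights, and a \textit{graph} has all weights equal to one. We write $(G,x)$ for $G$ with its weights replaced by $x$, and $cG$ for $(G,cw_G)$. Weights multiply in a strong product, and $\alpha$ is the largest weight of an independent set. Isomorphisms preserve weights, and we regard $\Aut(G)$ as a group of permutation matrices. Except for auxiliary weightings inside proofs, some weight is assumed to be positive.

By linear programming duality, $\alpha^*(G)$ is the least $c$ such that $w_G\le c\,\Ex[\one_C]$ for some random clique $C$. By deleting vertices of $C$ at random, we can arrange that
\begin{equation}\label{eq:cover}
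w_G=\alpha^*(G)\,\Ex[\one_C].
\end{equation}
We use two standard facts: $\alpha^*$ is multiplicative under $\boxtimes$, and $\alpha^*(K)=n/\omega(K)$ for a vertex-transitive graph $K$ on $n$ vertices.

\begin{theorem}[Rosenfeld \cite{ros}, Hales \cite{hales}]\label{th:ros}
For every graph $G$ we have $\max_W\alpha(G\boxtimes W)/\alpha(W)=\alpha^*(G)$.
\end{theorem}

\begin{definition}
For a weighted graph $G$, let $f_G(W)=\alpha(G\boxtimes W)$. Write $G\preceq H$ if $f_G(W)\le f_H(W)$ for all graphs $W$, that is, if $\alpha^*(G|H)\le1$. Write $G\equiv H$ if $G\preceq H\preceq G$.
\end{definition}

The number $f_G(W)$ is a monotone, convex and homogeneous function of $w_G$, and $f_{G+H}=f_G+f_H$.

\begin{remark}\label{rem:blow}
Rational weights can be removed by the usual blow-up (see \cite{acin}). If $G$ has integer weights, replace each vertex $v$ by $w_G(v)$ pairwise nonadjacent copies to obtain a graph $\widetilde G$. Then $\alpha(\widetilde G\boxtimes W)=\alpha(G\boxtimes W)$ for every weighted $W$. Indeed, an independent set of $\widetilde G\boxtimes W$ assigns an independent set of $W$ to each copy, with disconnected sets on adjacent copies. We may give all copies of $v$ the heaviest of their sets.

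Applying this to the other factor, and using scaling and continuity, we see that $G\preceq H$ implies $f_G(W)\le f_H(W)$ for all weighted $W$. Hence $G\preceq H$ implies $G\boxtimes K\preceq H\boxtimes K$ for every weighted $K$.
\end{remark}

\begin{definition}
A \textit{transfer} from $G$ to $H$ is a $0/1$ matrix $R$, with rows indexed by $V(G)$ and columns by $V(H)$, such that $R\one_C$ is the indicator vector of a clique of $G$ for every clique $C$ of $H$.
\end{definition}

Equivalently, if $R$ has ones in distinct positions $(u,v)$ and $(u',v')$ with $v\simeq v'$, then $u\sim u'$. This says that the support of $R$ is an independent set of $G^c\boxtimes H$. The matrix product of transfers is a transfer. A submatrix of a transfer is a transfer between the corresponding induced subgraphs.

Transfers are the linear maps between Girard's coherence spaces \cite{gir}. The next lemma is a weighted form of the linear program of \cite{agt}. We include its proof.

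\begin{lemma}\label{lem:lp}
Let $G$ and $H$ be weighted graphs.
\begin{enumerate}
\item[(a)] If $R$ is a transfer from $G$ to $H$, then $(G,Rw_H)\preceq H$.
\item[(b)] $G\preceq H$ if and only if some random transfer $R$ from $G$ to $H$ satisfies $\Ex[R]\,w_H\ge w_G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An independent set of $W\boxtimes(G,Rw_H)$ is a transfer $S$ from $W^c$ to $G$, and its weight is $\one^TSRw_H$. The transfer $SR$ is an independent set of $W\boxtimes H$ of the same weight.

(b) Sufficiency follows from (a), monotonicity and convexity. Conversely, suppose $G\preceq H$, let $x\ge0$, and put $W=(G^c,x)$. The identity matrix is a transfer, so
\[
x^Tw_G\le\alpha(W\boxtimes G)\le\alpha(W\boxtimes H)=\max_R x^TRw_H .
\]
The minimax theorem gives the required distribution on $R$.
\end{proof}

We call a random transfer as in (b) a \textit{certificate} for $G\preceq H$. Its \textit{values} are the transfers that occur with positive probability. The product of independent certificates is a certificate.

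Taking $H=cK_1$ in (b) shows that $G\preceq cK_1$ if and only if $\alpha^*(G)\le c$. Also, $cK_1\preceq G$ if and only if $c\le\alpha(G)$. Thus $\alpha$ and $\alpha^*$ are invariants of $\equiv$, and
\begin{equation}\label{eq:sandwich}
\alpha(K)\,G\ \preceq\ G\boxtimes K\ \preceq\ \alpha^*(K)\,G .
\end{equation}

\section{Necessary and Sufficient Conditions for the Ratio to Be Constant}
\label{sec:core}
We first find a canonical member of each equivalence class. We then show that no linear identities hold beyond those that come from disjoint unions and scaling.

\subsection{The Core of a Graph}
\begin{definition}
A weighted graph is a \textit{core} if no equivalent weighted graph has fewer vertices.
\end{definition}
All weights of a core are positive, and each of its components is a core. Below we use the fact that a nonnegative integer matrix with a nonnegative integer inverse is a permutation matrix.

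\begin{lemma}\label{lem:retract}
Suppose that a certificate for $G\preceq G$ has a value that is not a permutation matrix. Then $G\equiv(G[U],Bw_G)$ for a proper subset $U\subset V(G)$ and a $0/1$ matrix $B$.
\end{lemma}
\begin{proof}
Let $R_0$ be such a value. Its powers are transfers, so they form a finite semigroup, and some power $T=R_0^k$ with $k\ge1$ satisfies $T^2=T$. Since $R_0$ is not a permutation matrix, $T$ is not the identity.

The product $R$ of $k$ independent copies of the certificate is a certificate that has $T$ as a value. For every $W$,
\[
f_G(W)\le\Ex\, f_{(G,Rw_G)}(W),
\]
and each term of this average is at most $f_G(W)$ by Lemma \ref{lem:lp}(a). So every term equals $f_G(W)$. In particular, $G\equiv(G,Tw_G)$.

We now factor $T$ through its fixed points, as is standard for unambiguous relations \cite{bpr}. Let $U=\{x:T_{xx}=1\}$. Then $|U|=\operatorname{tr}T=\operatorname{rank}T<|V(G)|$. Let $A$ consist of the columns of $T$ indexed by $U$, and $B$ of the rows indexed by $U$. Clearly $AB\le T^2=T$.

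Conversely, suppose $T_{uv}=1$. Since $T^{|V(G)|}=T$, the digraph of $T$ has a walk of length $|V(G)|$ from $u$ to $v$. This walk visits some vertex $x$ twice. All positive powers of $T$ equal $T$, so $T_{ux}=T_{xx}=T_{xv}=1$. Hence $T=AB$, and Lemma \ref{lem:lp}(a) gives
\[
G\equiv(G,ABw_G)\preceq(G[U],Bw_G)\preceq G. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
A weighted graph $F$ is a core if and only if every value of every certificate for $F\preceq F$ is a permutation matrix. In that case, all these values belong to $\Aut(F)$.
\end{lemma}
\begin{proof}
A core has the stated property by Lemma \ref{lem:retract}. Conversely, suppose that $F$ has the property and $H\equiv F$. Take independent certificates $S$ for $F\preceq H$ and $R$ for $H\preceq F$. Then $SR$ is a permutation matrix of order $|V(F)|$ and of rank at most $|V(H)|$. So $F$ is a core.

Now let $R$ be a certificate for $F\preceq F$. A permutation that sends cliques to cliques permutes the edges, so each value of $R$ preserves the underlying graph. In the Euclidean norm,
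\[
\|w_F\|\le\|\Ex[Rw_F]\|\le\Ex\|Rw_F\|=\|w_F\|.
\]
Equality in the first step gives $\Ex[Rw_F]=w_F$. Strict convexity of the ball then gives $Rw_F=w_F$ for every value.
\end{proof}

\begin{theorem}\label{th:core}
Every weighted graph is equivalent to a core, which is unique up to isomorphism. The core of a graph is an induced subgraph with positive integer weights. For graphs $G$ and $H$ with cores $F$ and $F'$, the following are equivalent:
\begin{enumerate}
\item $\alpha^*(G|H)\,\alpha^*(H|G)=1$;
\item $\alpha(G\boxtimes W)/\alpha(H\boxtimes W)$ does not depend on $W$;
\item $F\cong cF'$ for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:retract} for as long as possible. Each step passes to an induced subgraph and keeps integer weights integral. By Lemma \ref{lem:rigid}, the process ends at a core.

Let $F_1\equiv F_2$ be cores. They have the same number of vertices. Take independent certificates $S$ for $F_1\preceq F_2$ and $R$ for $F_2\preceq F_1$. These are square matrices and $SR$ is a permutation matrix, so both are permutation matrices. Each maps edges injectively to edges, so both are isomorphisms of the underlying graphs. Moreover,
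\[
\|w_{F_1}\|\le\|\Ex[Sw_{F_2}]\|\le\|w_{F_2}\|\le\|\Ex[Rw_{F_1}]\|\le\|w_{F_1}\|.
\]
As in Lemma \ref{lem:rigid}, equality forces $Sw_{F_2}=w_{F_1}$. Hence $F_1\cong F_2$.

Condition 1 says that the supremum and the infimum of the ratio coincide, which is condition 2. Condition 2 says that $F\equiv cF'$ for some $c>0$. Since $cF'$ is a core, this is condition 3.
\end{proof}

\begin{remark}
The operations that define $Expand$ do not describe equivalence. The pentagon is a core, since $\alpha(C_5)<\alpha^*(C_5)$ and all graphs on at most four vertices are perfect. Both $G=C_5+C_5$ and the blow-up $H$ of $2C_5$ have core $2C_5$. However, $H$ is covered by five cliques and $G$ needs six, and none of the three operations increases the clique cover number. Thus $G\notin Expand(H)$, and the conjecture of \cite{taz} fails even for equivalent graphs. We claim no priority for refuting that conjecture.
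\end{remark}

\subsection{Linear Independence}
Call two cores \textit{proportional} if one is isomorphic to a positive multiple of the other.

\begin{lemma}\label{lem:summand}
Let $F$ be a core with components $F_1,\dots,F_k$. If $F\equiv G_1+G_2$, then $f_{G_1}=\sum_jp_jf_{F_j}$ for some numbers $p_j\ge0$.
\end{lemma}
\begin{proof}
Take independent certificates $S$ for $F\preceq G_1+G_2$ and $R$ for $G_1+G_2\preceq F$. Let $U_i\subseteq V(F)$ be the random set of columns of $R$ that have a one in a row of $G_i$. Since $SR$ is a permutation matrix, $U_1\cup U_2=V(F)$. No edge joins $G_1$ to $G_2$, so $U_1$ and $U_2$ are disconnected. Thus each $U_i$ is a union of components of $F$.

The rows of $R$ that belong to $G_i$ give a transfer from $G_i$ to $F[U_i]$. Therefore $f_{G_i}\le\Ex f_{F[U_i]}$ for $i=1,2$, where an empty set contributes zero. The sum of these two inequalities reads $f_F\le f_F$, so both are equalities. Let $p_j$ be the probability that $V(F_j)\subseteq U_1$.
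\end{proof}

\begin{theorem}\label{th:lin}
If $X_1,\dots,X_r$ are connected cores and no two are proportional, then $f_{X_1},\dots,f_{X_r}$ are linearly independent over $\mathbb R$.
\end{theorem}
\begin{proof}
We may assume $r\ge2$. Let $F$ be the core of $X_1+\dots+X_r$, with components $F_1,\dots,F_k$. By Lemma \ref{lem:summand}, each $f_{X_i}$ has the form $\sum_jp_jf_{F_j}$ with $p_j\ge0$. Choose $j$ with $p_j>0$. Then $f_{F_j}$ is a multiple of $f_{X_i}$. This is immediate if the other coefficients vanish, and otherwise it follows from Lemma \ref{lem:summand} applied to the connected core $X_i$. By Theorem \ref{th:core}, $X_i$ is proportional to $F_j$. Different indices $i$ give different indices $j$.

It remains to show that the $f_{F_j}$ are independent. A nontrivial relation $\sum_jc_jf_{F_j}=0$ can be scaled so that $\max_jc_j=1$. Then $F\equiv\sum_j(1-c_j)F_j$. One component on the right has weight zero and can be deleted. This is impossible, because $F$ is a core.
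\end{proof}

For a connected core $X$, let $m_X(G)$ be the sum of the numbers $t$ over all components of the core of $G$ that are isomorphic to some $tX$.

\begin{corollary}
For graphs $G_i$ and real numbers $c_i$, the identity $\sum_ic_i\,\alpha(G_i\boxtimes W)=0$ holds for all $W$ if and only if $\sum_ic_i\,m_X(G_i)=0$ for every connected core $X$.
\end{corollary}

\section{Universal Graphs Relative to a Common Factor}
\label{sec:abs}
We say that $K$ \textit{absorbs} $G$ if $G\boxtimes K\equiv cK$ for some $c>0$. By Theorem \ref{th:ros}, the graphs absorbed by $K_1$ are the universal graphs. In this section we find the graphs absorbed by an arbitrary $K$.

\begin{definition}
Let $[Y,K]$ be the graph $(Y^c\boxtimes K)^c$, formed without weights. For a nonnegative matrix $M$ indexed by $V(Y)\times V(K)$, let $[Y,K]_M$ be this graph with weight $M_{yk}$ on the vertex $(y,k)$.
\end{definition}

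The graph $[Y,K]$ is Girard's linear function space \cite{gir}. Its cliques are the supports of the transfers from $Y$ to $K$. Its independent sets are the subsets of the sets $I\times D$, where $I$ is independent in $Y$ and $D$ is a clique of $K$.

\begin{lemma}\label{lem:divide}
\begin{enumerate}
\item[(a)] $(Y,Mw_K)\preceq[Y,K]_M\boxtimes K$.
\item[(b)] Let $R$ be a transfer from $Y$ to $G\boxtimes K$, and put $R^\flat_{(y,k),g}=R_{y,(g,k)}$. Then $R^\flat$ is a transfer from $[Y,K]$ to $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the matrix with a one in row $y$ and column $((y,k),k)$ for all $y$ and $k$, and zeros elsewhere. For a transfer $S$ from $Y$ to $K$ and a clique $D$ of $K$, it sends $S\otimes\one_D$ to the clique indicator $S\one_D$. Every clique of $[Y,K]\boxtimes K$ lies in such a product, so this matrix is a transfer. It sends $M\otimes w_K$ to $Mw_K$, and Lemma \ref{lem:lp}(a) applies.

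(b) Let $C$ be a clique of $G$, and view $R^\flat\one_C$ as a matrix indexed by $V(Y)\times V(K)$. For each clique $D$ of $K$, it sends $\one_D$ to $R\one_{C\times D}$. So it is a transfer from $Y$ to $K$, that is, the indicator of a clique of $[Y,K]$.
\end{proof}

\begin{definition}
For a weighted graph $K$, let $P_K$ be the average of the matrices in $\Aut(K)$, and let $\mathcal E(K)=[K,K]_{P_K}$.
\end{definition}

Thus the vertex $(u,v)$ of $\mathcal E(K)$ has weight $1/|O|$ if $u$ and $v$ lie in the same orbit $O$, and weight zero otherwise. Note that $P_Kw_K=w_K$ and $P_K^2=P_K$.

\begin{lemma}\label{lem:E}
For every weighted graph $K$,
\[
\mathcal E(K)\boxtimes K\equiv K,\qquad
\mathcal E(K)\boxtimes\mathcal E(K)\equiv\mathcal E(K),\qquad
\alpha^*(\mathcal E(K))=1.
\]
Moreover, $\alpha(\mathcal E(K))$ is the maximum of $\one_I^TP_K\one_D$ over independent sets $I$ and cliques $D$ of $K$.
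\end{lemma}
\begin{proof}
Write $\mathcal E=\mathcal E(K)$. Its weight vector is an average of clique indicators, so $\mathcal E\preceq K_1$. Lemma \ref{lem:divide}(a) gives $K\preceq\mathcal E\boxtimes K\preceq K$. Since $\alpha^*$ is multiplicative, $\alpha^*(\mathcal E)=1$.

Next, consider the matrix with a one in row $(u,v)$ and column $((u,t),(t,v))$ for all $u,t,v$, and zeros elsewhere. It sends $S\otimes S'$ to the matrix product $SS'$. Products of transfers are transfers, so this matrix is a transfer from $[K,K]$ to $[K,K]\boxtimes[K,K]$. It sends $P_K\otimes P_K$ to $P_K$. Therefore $\mathcal E\preceq\mathcal E\boxtimes\mathcal E\preceq\mathcal E$.

The formula for $\alpha(\mathcal E)$ follows from the description of the independent sets of $[K,K]$.
\end{proof}

\begin{theorem}\label{th:abs}
Let $G$ and $K$ be weighted graphs, let $F$ be the core of $K$, and let $c>0$. Then
\[
\alpha(G\boxtimes K\boxtimes W)=c\,\alpha(K\boxtimes W)\quad\text{for all }W
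\]
if and only if $c=\alpha^*(G)$ and $c\,\mathcal E(F)\preceq G$.
\end{theorem}
\begin{proof}
We may replace $K$ by $F$. If the two conditions hold, Lemma \ref{lem:E} and \eqref{eq:sandwich} give
\[
cF\equiv c\,\mathcal E(F)\boxtimes F\preceq G\boxtimes F\preceq cF.
\]

Conversely, suppose $G\boxtimes F\equiv cF$. Comparing fractional packing numbers gives $c=\alpha^*(G)$. Choose independently a certificate $R$ for $cF\preceq G\boxtimes F$, a random clique $C$ of $G$ satisfying \eqref{eq:cover}, and a uniformly random $\pi\in\Aut(F)$.

By Lemma \ref{lem:divide}(b), the vector $R^\flat\one_C$, viewed as a matrix $R_C$, is a transfer from $F$ to $F$. It satisfies
\[
\Ex[R_C]\,w_F=\Ex\big[R(\one_C\otimes w_F)\big]=\frac1c\,\Ex[R]\,(w_G\otimes w_F)\ge w_F.
\]
So $R_C$ is a certificate for $F\preceq F$. Since $F$ is a core, Lemma \ref{lem:rigid} shows that $R_C$ always lies in $\Aut(F)$. Consequently, $\pi R_C$ is uniformly distributed on $\Aut(F)$.

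Now $(\pi R)^\flat$ is a random transfer from $[F,F]$ to $G$, and
\[
\Ex\big[(\pi R)^\flat\big]\,w_G=c\,\Ex\big[(\pi R)^\flat\one_C\big]=c\,\Ex[\pi R_C]=cP_F.
\]
It is therefore a certificate for $c\,\mathcal E(F)\preceq G$.
\end{proof}

For $K=K_1$, the condition becomes $\alpha^*(G)\le\alpha(G)$, which is Rosenfeld's criterion.

\begin{corollary}\label{cor:abs}
A graph $K$ absorbs only universal graphs if and only if its core $F$ has an independent set $I$ and a clique $D$ such that $I$ meets $\pi(D)$ for every $\pi\in\Aut(F)$.
\end{corollary}
\begin{proof}
Each number $\one_I^T\pi\one_D$ is $0$ or $1$, so the condition says that $\alpha(\mathcal E(F))=1$. If it holds, then $\mathcal E(F)\equiv K_1$, and every absorbed graph is universal by Theorem \ref{th:abs}. If it fails, the blow-up of a suitable integer multiple of $\mathcal E(F)$ is absorbed and is not universal.
\end{proof}

\begin{corollary}
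A weighted graph $G$ satisfies $G\boxtimes G\equiv cG$ if and only if $G\equiv c\,\mathcal E(F)$ for some core $F$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:E}. Suppose $G\boxtimes G\equiv cG$, and let $F$ be the core of $G$. Theorem \ref{th:abs} gives $c=\alpha^*(G)$ and
\[
c\,\mathcal E(F)\preceq G\equiv\mathcal E(F)\boxtimes G\preceq c\,\mathcal E(F). \qedhere
\]
\end{proof}

\section{Cancelling a Common Factor}
\label{sec:cancel}
\begin{definition}
A graph $K$ is \textit{cancellable} if $G\boxtimes K\equiv H\boxtimes K$ implies $G\equiv H$ for all graphs $G$ and $H$.
\end{definition}
By Remark \ref{rem:blow}, the definition is unchanged if $G$ and $H$ may carry rational weights. We first settle the vertex-transitive case and then turn to random graphs.

\subsection{Vertex-Transitive Graphs}
If $K$ is a vertex-transitive graph on $n$ vertices, every entry of $P_K$ is $1/n$. Hence
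\begin{equation}\label{eq:vt}
[K,K]=n\,\mathcal E(K),\qquad
\alpha(\mathcal E(K))=\frac{\alpha(K)\,\omega(K)}{n}=\frac{\alpha(K)}{\alpha^*(K)}.
\end{equation}

\begin{theorem}\label{th:vt}
Let $K$ be a vertex-transitive graph. The maximum of $\alpha^*(H|G)$ over all pairs of graphs with $G\boxtimes K\equiv H\boxtimes K$ is $\alpha^*(K)/\alpha(K)$. In particular, $K$ is cancellable if and only if $\alpha(K)=\alpha^*(K)$.
\end{theorem}
\begin{proof}
For any such pair, \eqref{eq:sandwich} gives $\alpha(K)H\preceq H\boxtimes K\equiv G\boxtimes K\preceq\alpha^*(K)G$. This is the upper bound.

Let $G=[K,K]$, and let $H$ be the edgeless graph on $n=|V(K)|$ vertices. By Lemma \ref{lem:E} and \eqref{eq:vt}, both $G\boxtimes K$ and $H\boxtimes K$ are equivalent to $nK$. Also,
\[
\alpha^*(H|G)\ge\frac{\alpha(H)}{\alpha(G)}=\frac{\alpha^*(K)}{\alpha(K)}.
\]
Finally, if the maximum is one, applying it to both orders of a pair gives $G\equiv H$.
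\end{proof}

For example, the complement $G$ of $C_5\boxtimes C_5$ is isomorphic to $[C_5,C_5]$. It has independence number $4$, and yet
\[
\alpha(G\boxtimes C_5\boxtimes W)=5\,\alpha(C_5\boxtimes W)\quad\text{for every graph }W.
\]

\begin{theorem}\label{th:roots}
For every $n\ge2$ there are graphs $G$ and $H$ such that, for $j\ge1$, we have $G^j\equiv H^j$ if and only if $j\ge n$.
\end{theorem}
\begin{proof}
Let $K=C_5\boxtimes C_5$. Then $\alpha^*(K^j)=(25/4)^j$. Since $\alpha(K)=5$ and the Shannon capacity of $C_5$ is $\sqrt5$ \cite{lov79}, we have $\alpha(K^j)=5^j$. Put $\mathcal E=\mathcal E(K^n)$. By \eqref{eq:vt}, $\alpha(\mathcal E)=(4/5)^n$.

Lemma \ref{lem:E} gives $(\mathcal E\boxtimes K)^j\equiv\mathcal E\boxtimes K^j$, and this is equivalent to $K^j$ when $j\ge n$. When $j<n$, \eqref{eq:sandwich} gives
\[
\alpha(\mathcal E\boxtimes K^j)\le(4/5)^n(25/4)^j<5^j=\alpha(K^j).
\]
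To remove the weights, scale by $25^n$. That is, take $G=[K^n,K^n]\boxtimes K$, and let $H$ consist of $25^n$ disjoint copies of $K$.
\end{proof}

\subsection{Almost All Graphs}
By Corollary \ref{cor:abs}, a graph whose core has no symmetry absorbs only universal graphs, so the construction above gives nothing for it. Its powers do have symmetries, because their coordinates can be permuted. This leads to a necessary condition for cancellation.

\begin{lemma}\label{lem:maps}
Let $K$ be a cancellable graph with core $F$. Then there are maps $a,b:V(F)\to V(F)$ such that the following hold whenever $u\not\sim v$, including when $u=v$.
\begin{enumerate}
\item[(A)] Each of $a(u),b(u)$ is adjacent or equal to each of $a(v),b(v)$.
\item[(B)] If $u\simeq a(v)$ and $v\simeq b(u)$, then $u=a(v)$ and $v=b(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m$ be large. Put $Y=F^{m+1}$, with coordinates $0,\dots,m$, and $L=F^m$, with coordinates $1,\dots,m$. For $1\le j\le m$, let $\varphi_j:Y\to F\boxtimes L$ be the isomorphism that exchanges coordinates $0$ and $j$. By Lemma \ref{lem:divide}(b), $A_j=\varphi_j^\flat$ is a transfer from $[Y,L]$ to $F$. It has a one in row $(y,z)$ and column $u$ exactly when $\varphi_j(y)=(u,z)$. Define
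\[
M=\frac1m\sum_{j=1}^mA_jw_F,\qquad G=[Y,L]_M.
\]
For uniformly random $j$, the transfer $A_j$ is a certificate for $G\preceq F$. Viewed as a matrix, $M$ satisfies $Mw_L=w_Y$. So Lemma \ref{lem:divide}(a) gives
\[
Y\preceq G\boxtimes L\preceq F\boxtimes L\cong Y.
\]
Thus $G\boxtimes K^m\equiv F\boxtimes K^m$. All weights are rational, so cancelling $K$ a total of $m$ times gives $G\equiv F$.

Let $S$ be a value of a certificate for $F\preceq G$. By Lemma \ref{lem:rigid}, $SA_j\in\Aut(F)$ for every $j$. One automorphism $\sigma$ occurs for a set $Z$ of at least $m/|\Aut(F)|$ indices. After replacing $S$ by $\sigma^{-1}S$, the matrix $SA_j$ is the identity for all $j\in Z$.

For each $u\in V(F)$ and $j\in Z$, row $u$ of $S$ therefore has a one in a column $(y^j(u),z^j(u))$ with $\varphi_j(y^j(u))=(u,z^j(u))$. In coordinates,
\[
y^j(u)_0=z^j(u)_j,\qquad y^j(u)_j=u,\qquad y^j(u)_i=z^j(u)_i\quad(i\ne0,j).
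\]
If $u\not\sim v$, a column chosen for $u$ and a column chosen for $v$ cannot be adjacent in $[Y,L]$, because $S$ is a transfer. Hence
\begin{equation}\label{eq:compat}
z^j(u)\simeq z^k(v)\quad\text{and}\quad y^j(u)\not\sim y^k(v)\qquad(j,k\in Z,\ u\not\sim v).
\end{equation}

Colour each pair $j<k$ in $Z$ by the triple of maps $\big(z^k(\cdot)_j,\ z^j(\cdot)_k,\ z^j(\cdot)_j\big)$. The number of colours does not depend on $m$. By Ramsey's theorem, for large $m$ there are $j<k<l$ in $Z$ whose three pairs have the same colour $(a,b,d)$.

Let $u\not\sim v$. We have $b=z^j(\cdot)_k$ and $a=z^l(\cdot)_k$, so (A) follows from coordinate $k$ of the first relation in \eqref{eq:compat}.

For (B), compare $y^j(u)$ with $y^k(v)$. Their entries in coordinate $0$ are $d(u)$ and $d(v)$, and $d(u)\simeq d(v)$ because $z^j(u)\simeq z^j(v)$. Their entries in any coordinate outside $\{0,j,k\}$ are adjacent or equal by \eqref{eq:compat}. In coordinate $j$ their entries are $u$ and $a(v)$, and in coordinate $k$ they are $b(u)$ and $v$. Under the hypothesis of (B), we thus have $y^j(u)\simeq y^k(v)$. These two vertices are not adjacent, so they are equal. This gives $u=a(v)$ and $v=b(u)$.
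\end{proof}

\begin{theorem}\label{th:random}
Let $K$ be a uniformly random graph on $n$ labelled vertices. With probability tending to one, the following hold.
\begin{enumerate}
\item $K$ is its own core, and it absorbs only universal graphs.
\item $K$ is not cancellable.
\end{enumerate}
\end{theorem}
\begin{proof}
We use two facts about random graphs that are proved in Appendix A. By Lemma \ref{lem:unique}, every transfer from $K$ to $K$ other than the identity has fewer than $n$ ones. A certificate for $K\preceq K$ has at least $n$ ones on average, so its only value is the identity. By Lemma \ref{lem:rigid}, $K$ is a core. Its automorphism group is trivial, so Corollary \ref{cor:abs} applies with $I=D$ a single vertex.

By Lemma \ref{lem:nomaps}, no maps on $V(K)$ satisfy (A) and (B). So $K$ is not cancellable, by Lemma \ref{lem:maps}.
\end{proof}

\section{Open Problems and Future Directions}
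The main remaining problem is to describe all cancellable graphs. Some of them are not universal. Let $K$ consist of a graph $X$ together with $t>\alpha^*(X)$ isolated vertices, and suppose $G\boxtimes K\equiv H\boxtimes K$. Then $g=f_G-f_H$ satisfies $t\,g(W)=-g(X\boxtimes W)$. By Theorem \ref{th:ros}, the number $\delta=\sup_W|g(W)|/\alpha(W)$ is finite and satisfies $t\delta\le\alpha^*(X)\delta$. So $\delta=0$, and $K$ is cancellable. The pentagon with three isolated vertices is an example. We do not know whether an isolated vertex in the core is necessary for cancellation, or whether it is sufficient.

A second problem is to describe the graphs $G$ that are absorbed by some $K$. For such $G$, Theorem \ref{th:abs} and Lemma \ref{lem:E} give $\alpha(G^j)\ge\alpha(\mathcal E(F))\,\alpha^*(G)^j$ for all $j$, where $F$ is the core of $K$. Is every graph with $\inf_j\alpha(G^j)/\alpha^*(G)^j>0$ absorbed by some graph?

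\section*{Appendix A}
\subsection*{Two Properties of Random Graphs}
Let $K$ be a uniformly random graph on $n$ labelled vertices. Put $s=3\log_2n$ and $r=\lfloor\sqrt{\log_2n}\rfloor$. With probability tending to one, $K$ has the following properties.
\begin{enumerate}
\item[(P1)] Every clique and every independent set has at most $s$ vertices.
\item[(P2)] For every set $S$ of at most $5r$ vertices and every $S'\subseteq S$, the number of vertices outside $S$ whose neighbourhood in $S$ is $S'$ lies between $2^{-|S|-1}n$ and $2^{-|S|+1}n$.
\end{enumerate}
Property (P1) is the usual first moment bound. In (P2), each count is binomial with mean $n^{1-o(1)}$, and there are $e^{O(r\log n)}$ choices of $(S,S')$. So it follows from the Chernoff bound.

\begin{lemma}\label{lem:unique}
With probability tending to one, the identity is the only transfer from $K$ to $K$ with at least $n$ ones.
\end{lemma}
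\begin{proof}
Any other such transfer has a one off the diagonal. By deleting ones, we obtain a transfer with exactly $n$ ones, of which $t\ge1$ are off the diagonal. Its rows are independent sets and its columns are cliques. Under (P1), each row and column therefore has at most $s$ ones.

For given $t$ there are at most $n^{3t}$ matrices of this shape, since we choose $t$ positions off the diagonal and omit $t$ positions on it. Fix one such matrix. For each one in a position $(u,v)$ with $u\ne v$, there are at least $n-4s$ ones in positions $(u',v')$ with $u',v'\notin\{u,v\}$. If the matrix is a transfer, each of these imposes the condition
\[
v\sim v'\ \Longrightarrow\ u\sim u'.
\]
This condition involves two distinct pairs of vertices, so it holds with probability $3/4$.

A given pair of vertices occurs in at most $4s^2$ conditions. We can therefore choose greedily at least $t(n-4s)/(8s^2)$ conditions, no two of which share a pair. These conditions are independent. Apart from the failure of (P1), the probability that the lemma fails is at most
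\[
\sum_{t\ge1}\Big(n^3(3/4)^{(n-4s)/(8s^2)}\Big)^t=o(1). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nomaps}
If $n$ is large and $K$ satisfies (P1) and (P2), then no maps $a,b:V(K)\to V(K)$ satisfy (A) and (B).
\end{lemma}
\begin{proof}
Suppose that such maps exist. By (A), the fixed points of $a$ form a clique, and so do those of $b$. Each map thus has at most $s$ fixed points.

For every $u$, at least one of $a(u),b(u)$ is a fixed point of $a$. To see this, apply (B) to the pair $(u,u)$. Either $a(u)=u$, or some $v\in\{a(u),b(u)\}$ satisfies $u\not\sim v$. In the second case, (A) gives $a(v)\simeq v$ and $b(v)\simeq v$. Then (B), applied to $(v,v)$, gives $a(v)=v$.

It follows that $a$ or $b$ has a fibre with at least $n/(2s)$ elements. Call such a fibre \textit{large}. Conditions (A) and (B) are unchanged when $a$ and $b$ are exchanged, so we may assume that $U=b^{-1}(p)$ is large.

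\medskip\noindent
\textbf{Claim.} \textit{There is a set $\Lambda$ of at most $2r$ vertices such that $a(v)\in\Lambda$ for all but $s+2r$ neighbours $v$ of $p$.}

\medskip
Let $v\sim p$ and $u\in U$. If $u\sim a(v)$, then $u\sim v$, since otherwise (B) would give $v=p$. Take a maximal family of disjoint pairs $\{v,a(v)\}$ with $v\sim p$ and $a(v)\ne v$. Suppose that it contains $r$ pairs, and let $S$ be their union. The vertices of $U\setminus S$ then have at most $3^r$ different neighbourhoods in $S$. By (P2),
\[
|U|\le2r+2(3/4)^rn<\frac{n}{2s},
\]
a contradiction. So the union $\Lambda$ of the family has at most $2r$ vertices. By maximality, each neighbour $v$ of $p$ satisfies $a(v)=v$, $v\in\Lambda$ or $a(v)\in\Lambda$. This proves the claim.

\medskip
By (P2), $p$ has at least $n/4$ neighbours. So some fibre $a^{-1}(q)$ has at least $(n/4-s-2r)/(2r)$ elements, and this fibre is large. Apply the claim with $a$ and $b$ exchanged. We obtain a set $\Lambda'$ of at most $2r$ vertices such that $b(u)\in\Lambda'$ for all but $s+2r$ neighbours $u$ of $q$.

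By (P2), the set $\Lambda\cup\Lambda'\cup\{p,q\}$ has at least $2^{-4r-3}n$ common neighbours. Discard the at most $2s+4r$ exceptional vertices from the two applications of the claim. More than $s$ vertices remain, so two of them, $u$ and $v$, are not adjacent. Since $a(v)\in\Lambda$ and $b(u)\in\Lambda'$, we have $u\sim a(v)$ and $v\sim b(u)$. This contradicts (B).
\end{proof}

\end{document}
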